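# The Sharp Restricted Isometry Bound for Least Residual Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal least squares with replacement (OLSR) and its iterative version (IOLSR) are greedy pursuits whose iterations cost about as much as those of orthogonal matching pursuit. Their known condition for recovering the support of every $k$-sparse vector is $\delta_{2k}\le 0.445$. We prove that $\delta_{2k}\le(\sqrt5-1)/2\approx0.618$ suffices, and that no larger constant is valid for all $k$. More generally, we find the exact recovery condition $1/\alpha-1/\beta\le2$ in terms of the lower and upper restricted eigenvalues. Strictly below the threshold, both methods are stable under noise, and noiseless OLSR terminates in $O(k)$ iterations for every signal.

## I. Introduction

We study the recovery of $x\in\mathbb R^n$ from
$$y=Mx+w,$$
where $M\in\mathbb R^{m\times n}$ has fewer rows than columns, $w$ is noise, and $x$ has $k$ nonzero entries. As in [1], the columns (atoms) of $M$ have unit norm throughout.

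### A. The sparse synthesis model

Uniform guarantees for this problem are usually expressed through the restricted isometry property (RIP) of Candès and Tao [2]. We keep its two sides separate.

**Definition I.1.** Let $0<\alpha<\beta<\infty$. The matrix $M$ has *bounds $(\alpha,\beta)$ at order $r$* if
$$\alpha\|v\|^2\le\|Mv\|^2\le\beta\|v\|^2\quad\text{whenever }\|v\|_0\le r.$$
The RIP constant $\delta_r$ is the least $\delta\ge0$ for which these inequalities hold with $1-\delta$ and $1+\delta$.

For $\ell_1$ minimization, Cai and Zhang [3] proved that $\delta_{2k}<1/\sqrt2$ suffices. Greedy methods are cheaper, but their known conditions are stricter. At order $2k$, Xie [4] obtained $0.3568$ for iterative hard thresholding (IHT) and $0.3780$ for hard thresholding pursuit (HTP). Optimal $k$-thresholding reaches $0.5349$, at the price of a binary quadratic program in each iteration [5]. At higher orders, the known conditions include $\delta_{3k}<0.4859$ for subspace pursuit [6] and $\delta_{3k}<1/\sqrt3$ for HTP [7]. Zhao and Luo [8] proved $\delta_{3k}<(\sqrt5-1)/2$ for IHT and $\delta_{4k}<0.5102$ for CoSaMP.

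The methods closest to our subject exchange one atom at a time. Jain, Tewari and Dhillon [9] proved that orthogonal matching pursuit (OMP) with replacement succeeds, with a suitable step size, when $1-\delta_{2k}>(1+\delta_2)/2$. This gives $\delta_{2k}<0.499$ for very incoherent dictionaries. Axiotis and Sviridenko [10] extended the analysis to larger supports and convex losses.

Leibovitz and Giryes [1] introduced OLSR and IOLSR. Like orthogonal least squares (OLS), these methods judge an atom by its exact effect on the residual. The main theorem of [1] asserts exact support recovery when $\delta_{2k}\le0.445$, with no coherence assumption. Related schemes were later studied empirically in [11]. We know of no subsequent improvement of this constant.

### B. Paper contribution

We determine the optimal form of that theorem. If $M$ has bounds $(\alpha,\beta)$ at order $2k$ and
$$\frac1\alpha-\frac1\beta\le2,\tag{1}$$
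then OLSR and IOLSR recover $x$ and its support. Two special cases are
$$\delta_{2k}\le\delta_\star:=\frac{\sqrt5-1}{2},\qquad\text{and}\qquad\alpha\ge\frac12\ \text{ with no assumption on }\beta.$$
For every pair $\alpha<1<\beta$ that violates (1), and every large $k$, we construct an instance on which both algorithms return a wrong support when run from their prescribed initializations.

To our knowledge, $\delta_\star$ exceeds every published constant of order $2k$ for a greedy pursuit. It remains below the $\ell_1$ constant, and our counterexample shows that this is unavoidable for support recovery by these two methods. On the other hand, (1) permits arbitrarily large $\beta/\alpha$, whereas the order-$2k$ condition of [3] requires $\beta/\alpha<3+2\sqrt2$.

We also replace the accuracy-dependent iteration bound of [1] for OLSR by exact termination in $O(k)$ iterations, and we prove stability under noise. Finally, we show that IOLSR with its residual stopping rule recovers the vector $x$, possibly on a larger support, when $\delta_{3k}<1/\sqrt2$, and even when $\delta_{2k}$ slightly exceeds $\delta_\star$.

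Comparing the best missing atom with the cheapest wrong one is the strategy of [1] and [9]. Our contribution is an exact form of this comparison, its validity at order $2k$, and the matching construction.

### C. Organization

Section II describes the algorithms and collects preliminary lemmas. Section III proves the guarantees, and Section IV shows that they are sharp. Section V treats the residual stopping rule, and Section VI concludes.

### D. Notation

The atoms are $m_1,\dots,m_n$, and $L$ is the support of $x$, with $|L|=k\ge1$. The norm $\|\cdot\|$ is Euclidean. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere, and $M_T$ consists of the columns indexed by $T$. We write $P_T$ for the orthogonal projection onto their span, $R_T=I-P_T$, and $\hat x_T\in\mathbb R^n$ for the least squares estimate supported on $T$. The *error* of $T$ is $E(T)=\|R_Ty\|^2$.

With a pair $(\alpha,\beta)$ we associate
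$$q=\frac12\Big(\frac1\alpha-\frac1\beta\Big),\qquad \omega=\frac{\beta-\alpha}{\beta+\alpha}<1,\qquad \Delta=\Big(\frac1{\sqrt\alpha}-\frac1{\sqrt\beta}\Big)^2.$$
Thus (1) reads $q\le1$. For $(1-\delta,1+\delta)$ we have $\omega=\delta$ and $q=\delta/(1-\delta^2)$, so $q\le1$ exactly when $\delta\le\delta_\star$. We will also use that $\Delta<0.7$ for the pair $(0.38,1.62)$.

## II. Least-residual techniques for the synthesis model

### A. Preliminaries

The *gain* of $i\notin T$ is $E(T)-E(T\cup\{i\})$. The *cost* of $j\in S$ is $E(S\setminus\{j\})-E(S)$.

A *step from $T$* chooses an atom $i$ of largest gain $\lambda^2$, forms $S=T\cup\{i\}$, and chooses $j\in S$ of smallest cost $\mu^2$, where $\lambda,\mu\ge0$. The cost of $i$ equals its gain, so $\mu\le\lambda$. We call the step *stalled* if $\mu=\lambda$.

The following lemmas are proved in the Appendix. The first follows from the standard update formulas, also used in [1].

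**Lemma II.1 (Gains and costs).** In a step from $T$ in which the atoms of $S$ are independent,
$$|\langle m_l,R_Ty\rangle|\le\lambda\|R_Tm_l\|\le\lambda\ \text{ for all }l,\qquad |\hat x_S(l)|\ge\mu\ \text{ for }l\in S.\tag{2}$$
If $y=Mx$, then
$$E(T)\le\lambda\sum_{l\in L\setminus T}|x(l)|\,\|R_Tm_l\|\le\lambda\|x_{L\setminus T}\|_1.\tag{3}$$
The correlation bound in (2) and the bound (3) do not require independence.

The next lemma uses the classical device behind the Kantorovich and Wielandt inequalities. Its second part is an inequality of Shisha–Mond type [12].

**Lemma II.2.** Let $Q=\begin{pmatrix}g&b\\b&a\end{pmatrix}$ have its eigenvalues in $[\alpha,\beta]$, and let $s=g-b^2/a$. Then
$$2q\omega s\ge\omega^2+(b/a)^2,\qquad \frac1s\le\frac1g+\Delta.$$

To count iterations we need to account for all magnitudes in the signal. Zhang [13] did this for OMP by grouping entries by scale. We use Hardy's inequality instead.

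**Lemma II.3 (Counting).** Let $v$ be a vector, let $\alpha,\gamma>0$, and let $E_0\ge E_1\ge\dots\ge0$. There are at most $4\|v\|_0/(\alpha\gamma)$ indices $t$ for which some set $F$ satisfies
$$0<\alpha\|v_F\|^2\le E_t,\qquad E_t-E_{t+1}\ge\gamma E_t^2/\|v_F\|_1^2.$$

The last lemma is known [14].

**Lemma II.4.** For $r\ge2k$, we have $\delta_r\le\frac{r-1}{2k-1}\,\delta_{2k}$.

### B. The algorithms

After a step from $T$, moving to $S$ is an *enlargement*, which lowers the error by $\lambda^2$. Moving to $S\setminus\{j\}$ is a *replacement*, which lowers it by $\lambda^2-\mu^2$. With the updates of [1], a step takes $O(mn)$ operations.

*1) OLSR.* Starting from the empty set, OLSR makes $k$ enlargements, which are the iterations of OLS, and then one replacement. It continues to make replacements while the largest gain exceeds the cost of the atom just removed. (This is the rule in the text of [1]. The exit test in its pseudocode is printed with the inequality reversed.)

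*2) IOLSR.* Starting from the empty set, IOLSR makes a replacement if $\mu<\lambda$ and an enlargement otherwise. Under the *cardinality rule*, it returns $T$ at the first stalled step with $|T|=k$. Under the *residual rule*, it returns $T$ once $E(T)=0$, and it does not need to know $k$.

Both algorithms also stop if all gains vanish, so the selected atoms are always independent. The output is $\hat x=\hat x_T$.

*3) Properties.* We use only the following facts.

- **(P1)** The error never increases. Every move, except possibly the first replacement of OLSR, lowers it strictly. Hence the algorithms terminate.
- **(P2)** A support of size $s$ is reached after exactly $s$ enlargements.
- **(P3)** Suppose that OLSR, or IOLSR with the cardinality rule, returns $T$. Then $|T|\le k$. Either all gains at $T$ vanish, or $|T|=k$ and there is a stalled step from $T$ with $\lambda>0$.

To see (P3) for OLSR, let $j$ be the last atom removed. It has the smallest cost in $T\cup\{j\}$, and the exit test says that it also has the largest gain at $T$.

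## III. Theoretical performance guarantees

For a step from $T$ with $S=T\cup\{i\}$, let $N=L\setminus S$ be the missing atoms and $W=S\setminus L$ the wrong ones. Put $\kappa=|N|$ and $\zeta=|W|$. Let $\chi=1$ if $i\in L$, and $\chi=0$ otherwise.

We begin by relating the error of a support to the error in its coefficients.

**Lemma III.1.** Let $y=Mv$ and $S\neq\emptyset$, and suppose that $M$ has bounds $(\alpha,\beta)$ at order $|S\cup\operatorname{supp}v|$. Put $h=v-\hat x_S$ and $X=\|v_{S^c}\|$. Then
$$\omega^2X^2+\|h_S\|^2\le2q\omega E(S).\tag{4}$$
If $X=1$, then also
$$\frac1{E(S)}\le\frac1{\|Mv_{S^c}\|^2}+\Delta.\tag{5}$$

*Proof.* If $X=0$, then $h=0$. Otherwise write $h=Xe_1-He_2$, where $e_1=v_{S^c}/X$, $H=\|h_S\|$, and $e_2$ is a unit vector supported on $S$. The vectors $e_1,e_2$ are orthonormal, so the Gram matrix $\begin{pmatrix}g&b\\b&a\end{pmatrix}$ of $Me_1,Me_2$ has its eigenvalues in $[\alpha,\beta]$.

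Since $Mh=R_Sy$ is orthogonal to $Me_2$, we have $H=Xb/a$. Therefore $E(S)=X^2(g-b^2/a)$, and Lemma II.2 gives both claims. ∎

This yields the comparison between the smallest cost and the largest gain.

**Lemma III.2.** Let $y=Mx$, and consider a step for which $M$ has bounds $(\alpha,\beta)$ at order $|S\cup L|$. Then
$$\zeta\mu^2\le q^2\lambda^2(\kappa+\chi\omega^2).\tag{6}$$

*Proof.* Put $h=x-\hat x_S$, $X=\|h_N\|$ and $c=M^{\mathsf T}R_Ty$. The vector $c$ vanishes on $T$, so (2) gives
$$E(S)=\langle R_Sy,R_Ty\rangle=\langle h,c\rangle\le\lambda\sqrt\kappa\,X+h(i)c(i).$$
Insert this in (4), and use
$$\|h_S\|^2\ge\|h_W\|^2+\chi h(i)^2,\qquad 2q\omega\lambda\sqrt\kappa\,X\le\omega^2X^2+q^2\lambda^2\kappa.$$
The result is
$$\|h_W\|^2\le q^2\lambda^2\kappa+2q\omega\,h(i)c(i)-\chi h(i)^2.\tag{7}$$

If $i\in L$, the last two terms add up to at most $q^2\omega^2c(i)^2\le q^2\omega^2\lambda^2$. If $i\notin L$, then $h(i)c(i)=-\lambda^2\le0$, because
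$$\hat x_S(i)c(i)=\langle P_Sy,R_Ty\rangle=\lambda^2.\tag{8}$$
Finally, $h=-\hat x_S$ on $W$, so $\|h_W\|^2\ge\zeta\mu^2$ by (2). ∎

When $|T|=k$ and $S\cap L=\emptyset$, this lemma requires order $2k+1$. The next two lemmas remove that requirement. The first is the usual reciprocal estimate for greedy approximation [15].

**Lemma III.3.** Let $y=Mx$. If either algorithm reaches a support $T$ of size $k$ with $E(T)>0$, then
$$\frac1{E(T)}\ge\frac1{\|y\|^2}+\frac1{\|x\|^2}.$$

*Proof.* By (3), an enlargement that changes the error from $E$ to $E'$ satisfies
$$\frac1{E'}-\frac1E\ge\frac{\lambda^2}{E^2}\ge\frac1{k\|x\|^2}.$$
Sum over the $k$ enlargements and use (P1). ∎

**Lemma III.4.** Let $y=Mx$, and suppose that $M$ has bounds $(\alpha,\beta)$ at order $2k$ with $q\le1$. If either algorithm reaches a support $T$ of size $k$ with $E(T)>0$, then every step from $T$ satisfies $\mu<q\lambda$.

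*Proof.* We have $\lambda>0$ by (3). If $S\cap L\ne\emptyset$, then $|S\cup L|\le2k$ and $\zeta=\kappa+1$. The claim then follows from (6) and $\omega<1$.

Assume now that $S\cap L=\emptyset$. Scale so that $\|x\|=1$, and put $g=\|y\|^2$.

*Restricting the parameters.* Lemma III.3 and (5), applied to $T$, show that $\Delta\ge1$ for every valid pair of bounds at order $2k$. However, $q\le1$ and $\beta<4$ would give
$$\alpha^{-1/2}\le\sqrt{2+1/\beta}<1+\beta^{-1/2},$$
that is, $\Delta<1$. Hence no upper bound smaller than $4$ is valid.

It follows that $\beta\ge4$, and then $\alpha\ge4/9$. It also follows that $k\ge3$, since a positive definite Gram matrix of at most four unit vectors has all its eigenvalues below $4$.

*Deleting a random atom.* Put $z=\hat x_S\neq0$, and define
$$a=\frac{\|Mz\|^2}{\|z\|^2},\qquad \tilde a=a+\frac{1-a}{k},\qquad \eta=\sqrt{\frac k{k+1}}\,\|z\|.$$
By (2), $\eta^2\ge k\mu^2$. Obtain $\tilde z$ from $z$ by setting a uniformly random entry in $S$ to zero. The atoms have unit norm and $\langle y,Mz\rangle=\|Mz\|^2$, so
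$$\mathbb E\|\tilde z\|^2=\eta^2,\qquad \mathbb E\langle y,M\tilde z\rangle=a\eta^2,$$
$$\mathbb E\|M\tilde z\|^2=\frac{(k-1)\|Mz\|^2+\|z\|^2}{k+1}=\tilde a\eta^2.$$

For any scalars $t_1,t_2$, the vector $t_1x+t_2\tilde z/\eta$ is $2k$-sparse. Averaging the bounds for these vectors shows that
$$Q=\begin{pmatrix}g&a\eta\\a\eta&\tilde a\end{pmatrix}$$
has its eigenvalues in $[\alpha,\beta]$.

Let $\rho$ be the value of its quadratic form at $(1,-\eta)$. Since $g=E(S)+(1+1/k)a\eta^2$,
$$\rho=g-2a\eta^2+\tilde a\eta^2=E(S)+\eta^2/k.\tag{9}$$
We claim that
$$\rho\ge A\eta^2+B\quad\text{for some }A\ge\tfrac12\text{ and }B>0\text{ with }4ABq^2\ge1.\tag{10}$$

Suppose first that $a\ge1$, so that $\tilde a\le a$. The minimum of the form over vectors with first entry $1$ is $g-(a\eta)^2/\tilde a$. Lemma II.2 therefore gives $2q\omega\rho\ge\omega^2+\eta^2$. Thus (10) holds with $A=1/(2q\omega)$ and $B=\omega/(2q)$.

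Suppose instead that $a<1$. Evaluating the form at $(1,-2\eta)$ and using $k\ge3$ gives
$$\alpha(1+4\eta^2)\le\rho+\Big(a+\frac{3(1-a)}k\Big)\eta^2\le\rho+\eta^2.$$
Take $A=4\alpha-1\ge7/9$ and $B=\alpha$. Since $\beta\ge4$, we have $q\ge(4-\alpha)/(8\alpha)$, and so
$$4ABq^2\ge\frac{(4-1/\alpha)(4-\alpha)^2}{16}.$$
The numerator is at least $(7/4)(7/2)^2>16$ for $\alpha\in[4/9,1/2]$, and at least $18$ for $\alpha\in[1/2,1]$. This proves (10).

*Comparing cost and gain.* Lemma III.3 gives $P_Ty\ne0$, so $\|R_Tm_l\|<1$ for some $l\in L$. Hence (3) gives the strict inequality $E(T)<\lambda\sqrt k$. By (9), (10) and $\mu\le\lambda$,
$$\lambda\sqrt k>E(S)+\lambda^2\ge B+\Big(A-\frac1k\Big)k\mu^2+\lambda^2\ge B+Ak\mu^2\ge\frac{\sqrt k\,\mu}{q}.\qquad∎$$

We can now prove the main result.

**Theorem III.1 (RIP bound).** Let $y=Mx$ with $\|x\|_0=k$. Suppose that $M$ has bounds $(\alpha,\beta)$ at order $2k$ with $1/\alpha-1/\beta\le2$. Then OLSR, and IOLSR with either stopping rule, return $T=L$ and $\hat x=x$. In particular, this holds if
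$$\delta_{2k}\le\frac{\sqrt5-1}{2},$$
and it holds if $\|Mv\|^2\ge\frac12\|v\|^2$ for all $2k$-sparse $v$.

*Proof. OLSR, and IOLSR with the cardinality rule.* Lemma III.4 excludes the second alternative in (P3). Thus all gains at the returned support vanish, and $E(T)=0$ by (3).

*IOLSR with the residual rule.* By Lemma III.4, every step from a support of size $k$ with positive error is a replacement. The size therefore never exceeds $k$, and by (P1) the algorithm ends with $E(T)=0$.

In both cases $x-\hat x$ is a $2k$-sparse vector in the kernel of $M$. Hence $\hat x=x$, and $|T|\le k$ forces $T=L$. For the last assertion, take $\alpha=1/2$ and $\beta=2k$, which is always a valid upper bound. ∎

We next bound the number of iterations. For IOLSR we use a margin in the replacement test, because replacements made below size $k$ could otherwise bring arbitrarily small improvements.

**Theorem III.2.** In the setting of Theorem III.1, assume that $q<1$. Then OLSR makes $k$ enlargements and at most
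$$\frac{4k}{\alpha(1-q^2)}$$
replacements. If the test $\mu<\lambda$ in IOLSR is changed to $\mu<\tau\lambda$, where $q\le\tau<1$, then IOLSR recovers $x$ with at most $4k/(\alpha(1-\tau^2))$ replacements.

*Proof.* Lemmas III.3 and III.4 use only (P1) and (P2). They therefore apply to the modified IOLSR, which makes a replacement whenever $|T|=k$ and $E(T)>0$. Recovery follows as before.

For OLSR put $\tau=q$. In either algorithm, a replacement from $T$ lowers the error by at least $(1-\tau^2)\lambda^2$. With $F=L\setminus T$, we have $\lambda\ge E(T)/\|x_F\|_1$ by (3), and
$$E(T)=\|M(x-\hat x_T)\|^2\ge\alpha\|x_F\|^2.$$
Apply Lemma II.3 with $v=x$ and $\gamma=1-\tau^2$. ∎

For noisy measurements, we measure the noise by $\nu=\max_{|U|\le2k}\|M_U^{\mathsf T}w\|$.

**Theorem III.3.** Let $y=Mx+w$ and $\delta_{2k}\le\delta$, where $0<\delta<\delta_\star$. Put $q=\delta/(1-\delta^2)$. Then OLSR, and IOLSR with the cardinality rule, satisfy
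$$\|\hat x-x\|\le\frac{C\nu}{1-q},$$
where $C$ is an absolute constant.

*Proof.* Put $\alpha=1-\delta>0.38$ and $\epsilon=\nu/\alpha$, and let $T$ be the returned support. If all gains vanish, then $\hat x$ is the least squares solution on $T\cup L$, so $\|\hat x-x\|\le\epsilon$. Otherwise, take the stalled step given by (P3).

*The case $S\cap L\ne\emptyset$.* The set $U=S\cup L$ has at most $2k$ elements. Write $P_Uy=Mv$, where $v=x+e$ is supported on $U$ and $\|e\|\le\epsilon$. Replacing $y$ by $Mv$ changes no coefficient, correlation, gain or cost inside $U$. The derivation of (7) therefore applies to $h=v-\hat x_S$.

If $i\in L$, we bound the last two terms of (7) as before. If $i\notin L$, then (8) gives $h(i)c(i)\le\epsilon\lambda-\lambda^2\le\epsilon^2/4$. In both cases, using $\mu=\lambda$ and $\zeta=\kappa+1$,
$$\lambda\sqrt{\kappa+1}-\epsilon\le\|h_W\|\le q\lambda\sqrt{\kappa+1}+\epsilon.$$
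Thus $\lambda\sqrt{\kappa+1}\le2\epsilon/(1-q)$. Since $|U\setminus T|=\kappa+1$,
$$\alpha\|v-\hat x\|^2\le\langle v-\hat x,c\rangle\le\lambda\sqrt{\kappa+1}\,\|v-\hat x\|.$$
Hence $\|\hat x-x\|\le\epsilon+2\epsilon/(\alpha(1-q))$.

*The case $S\cap L=\emptyset$.* Scale so that $\|x\|=1$, and put $y_0=Mx$ and $g=\|y_0\|^2\in[0.38,1.62]$. All implied constants below are absolute. For $|V|\le k$ we have $\|P_Vw\|\le\nu/\sqrt\alpha$. This gives $\|\hat x-x\|=O(1+\nu)$, so it suffices to bound $\nu$ below by a positive absolute constant.

Assume that $\nu\le1$. Since also $|\langle w,y_0\rangle|\le\nu$, for $|V|\le k$ we have
$$\|P_Vy\|^2=\|P_Vy_0\|^2+O(\nu),\qquad \langle R_Vy,y_0\rangle=g-\|P_Vy\|^2+O(\nu).$$
By (2), there is therefore an absolute $C_0>0$ such that every step from such a $V$ satisfies
$$D(V):=g-C_0\nu-\|P_Vy\|^2\le\langle R_Vy,y_0\rangle\le\lambda\sqrt k.$$

The function $D$ differs from $E$ by a constant, and $D(\emptyset)\le g$. If $D(T)>0$, the argument of Lemma III.3 gives $1/D(T)\ge1/g+1$. In any case $D(T)\le g/(1+g)$. Combining this with (5) for $y_0$ gives
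$$\frac g{1+0.7g}\le\|R_Ty_0\|^2\le\frac g{1+g}+O(\nu).$$
The two fractions differ by more than $0.02$ for $g\ge0.38$, which gives the required lower bound on $\nu$. ∎

**Corollary III.3.1.** In the setting of Theorem III.3, let $w\sim\mathcal N(0,\sigma^2I)$ and $\xi>0$. With probability at least $1-n^{-\xi}$,
$$\|\hat x-x\|\le\frac{2C\sigma\sqrt{(1+\xi)k\log n}}{1-q}.$$
On this event $T=L$, provided that $\min_{l\in L}|x(l)|$ exceeds the right-hand side.

*Proof.* The Gaussian tail bound and a union bound give $\|M^{\mathsf T}w\|_\infty\le\sigma\sqrt{2(1+\xi)\log n}$ with the stated probability. Also $\nu\le\sqrt{2k}\,\|M^{\mathsf T}w\|_\infty$. Under the last hypothesis, $\hat x$ cannot vanish at any index of $L$, so $L\subseteq T$ and hence $T=L$. ∎

## IV. Sharpness of the guarantees

A wrong support that admits no improving replacement does not by itself prove sharpness, since the algorithms might never visit it. In the construction below, a large group of true atoms steers them to such a support. This group has a vanishing effect on the restricted eigenvalues.

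**Theorem IV.1.** Let $0<\alpha_0<1<\beta_0$ satisfy $1/\alpha_0-1/\beta_0>2$. For every sufficiently large $k$, there are a matrix $M$ with $m<n$, unit-norm columns and bounds $(\alpha_0,\beta_0)$ at order $2k$, and a vector $x$ with $\|x\|_0=k$, such that on input $y=Mx$:

1. OLSR, and IOLSR with the cardinality rule, miss at least $\lfloor\sqrt k\rfloor$ atoms of $L$.
2. IOLSR with the residual rule returns more than $k$ atoms.

This holds for every choice among atoms of equal gain or equal cost. In particular, $\delta_\star$ in Theorem III.1 cannot be replaced by any larger constant.

*Proof. The construction.* Choose $\alpha_0<\alpha<1<\beta<\beta_0$ with $1/\alpha-1/\beta>2$, and put
$$a=\frac{\alpha+\beta}2,\qquad b=\frac{\beta-\alpha}2,\qquad \Gamma=\frac{\alpha\beta}b.$$
Then $\alpha\beta=a^2-b^2<b$ and $b+\Gamma=a^2/b$. We may therefore fix $\theta$ with
$$\frac{\alpha\beta}a<\theta<\min\Big\{\frac ba,\ a\Big\}.\tag{11}$$

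Let $p=\lfloor\sqrt k\rfloor$ and $\ell=k-p$. Take disjoint index sets $N,W,K$ of sizes $p$, $p+1$ and $\ell$. Let $G$ be the symmetric matrix with unit diagonal and the following off-diagonal entries.

| | $N$ | $W$ | $K$ |
|---|---|---|---|
| $N$ | $(a-1)/p$ | $b/p$ | $0$ |
| $W$ | $b/p$ | $(a-1)/p$ | $\Gamma/(\theta\ell)$ |
| $K$ | $0$ | $\Gamma/(\theta\ell)$ | $0$ |

Let $x$ equal $1$ on $N$, $\theta$ on $K$, and $0$ elsewhere.

As $k\to\infty$, the block between $W$ and $K$ has norm $O(\sqrt{p/\ell})=o(1)$. Up to $o(1)$ in operator norm, $G$ thus acts as $\begin{pmatrix}a&b\\b&a\end{pmatrix}$ on the normalized indicators of $N$ and $W$, and as the identity on their orthogonal complement. Its spectrum lies in $(\alpha_0,\beta_0)$ for large $k$. We take the columns of $G^{1/2}$ as atoms.

To obtain $m<n$, append the $d+1$ unit vertices of a regular simplex in an orthogonal copy of $\mathbb R^d$. The Gram matrix of any $2k$ of them has its eigenvalues within $2k/d$ of $1$, so the bounds persist for large $d$. These atoms always have zero gain and play no further part.

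*The gains.* Consider a support $V\subseteq W\cup K$ with $tp$ atoms from $W$ and $u\ell$ atoms from $K$. By symmetry, its least squares coefficients take constant values $z_W$ and $z_K$ on the two groups. They solve
$$\big(1+(a-1)(t-1/p)\big)z_W+\frac{\Gamma u}\theta z_K=b+\Gamma,\qquad \frac{\Gamma tp}{\theta\ell}z_W+z_K=\theta.$$
If a group is empty, we use these equations to define its unused coefficient. Uniformly in $V$,
$$z_K=\theta+o(1),\qquad z_W=Z(t,u)+o(1),\qquad Z(t,u):=\frac{b+\Gamma(1-u)}{1+(a-1)t}.$$

The correlations of $R_Vy$ with unselected atoms of $W$, $K$ and $N$ are therefore, up to a uniform $o(1)$,
$$Z(t,u),\qquad\theta,\qquad a-btZ(t,u),\tag{12}$$
respectively. The off-diagonal part of each row of $G$ has norm $o(1)$, and $G\succeq\alpha_0I$. Hence $\|R_Vm_l\|=1-o(1)$ for $l\notin V$. So the absolute values of (12) are also the square roots of the gains, up to a uniform $o(1)$.

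*First phase.* Let $u=0$ and $0\le t\le1$. By (11),
$$Z(t,0)\ge\min\{a^2/b,\ a/b\}>\theta,\qquad a-btZ(t,0)=\frac ba(1-t)Z(t,0).$$
Since $b<a$, the atoms of $W$ have the largest gain by a fixed margin. All selected atoms have equal cost by symmetry, so every step is stalled. Both algorithms therefore begin by selecting all of $W$.

*Second phase.* Now $t=1+o(1)$, and for $0\le u\le1$,
$$0\le a-bZ(1,u)=u\,\frac{\alpha\beta}a<\theta<\frac ba\le Z(1,u).$$
The largest gain belongs to an atom of $K$. After it is added, all selected atoms of $K$ have cost exactly $\lambda^2=\theta^2+o(1)$, by symmetry. The cost of $l\in W$ is its gain at $S\setminus\{l\}$, which is at least $(b/a)^2-o(1)$. Every step is again stalled, up to and including the one with $S=W\cup K$, a set of size $k+1$.

At that point, OLSR and IOLSR with the cardinality rule return $W\cup K$ with one atom of $K$ removed. They miss all of $N$. IOLSR with the residual rule moves to a support of size $k+1$, and its support never shrinks. ∎

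## V. Further guarantees for the residual stopping rule

Under the residual rule, IOLSR may return a proper superset of $L$ and still produce $\hat x=x$. This weaker conclusion holds under milder conditions.

**Theorem V.1.** Let $t\ge3$ be an integer, and let $d_t\in(0,1)$ solve $d_t/(1-d_t^2)=\sqrt{t-1}$. If $y=Mx$ and $\delta_{tk}<d_t$, then IOLSR with the residual rule returns $\hat x=x$. In particular, it suffices that
$$\delta_{3k}<\frac1{\sqrt2}\qquad\text{or}\qquad\delta_{4k}<\frac{\sqrt{13}-1}{2\sqrt3}\approx0.752.$$

*Proof.* Use the bounds $(1-\delta,1+\delta)$ with $\delta_{tk}<\delta<d_t$. Since $d_t^2\ge1/2$, we have $(t-1)(1-d_t^2)=d_t^2/(1-d_t^2)\ge1$. Hence $q^2<t-1$ and $q^2\omega^2<t-2$.

Consider a step with $|S|=(t-1)k$. Then $\zeta=\kappa+(t-2)k$ and $\kappa+\chi\le k$, so $q^2(\kappa+\chi\omega^2)<\zeta$. By (6), the step is not stalled. The algorithm therefore ends with zero error and $|T\cup L|<tk$, which implies $\hat x=x$. ∎

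At order $2k$, the residual rule passes the threshold at which the cardinality rule fails. The margin given by our proof is only of order $10^{-8}$, so the statement should be read as a qualitative separation.

**Theorem V.2.** There is an absolute constant $\bar\delta>\delta_\star$ such that IOLSR with the residual rule returns $\hat x=x$ whenever $y=Mx$ and $\delta_{2k}\le\bar\delta$.

*Proof.* Let $\epsilon=10^{-6}$. Choose $\bar\delta>\delta_\star$ so that $(1+\epsilon)\bar\delta\le0.62$ and the pair $(1-\bar\delta,1+\bar\delta)$ has $q^2\le1+\epsilon/4$. Then $q^2\omega^2<1/2$.

Put $d=\max\{1,\lfloor\epsilon k\rfloor\}$, so that $d\ge\epsilon k/2$. The bounds $(0.38,1.62)$ hold at order $2k$. If $d\ge2$, they also hold at order $2k+d$, by Lemma II.4. It is therefore enough to show that the support never reaches size $k+d$.

Suppose that a stalled step enlarges it to a set $S$ of that size, so that $\zeta=\kappa+d$. If $\zeta\le k$, then (6) applies at order $2k$ and gives
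$$\kappa+d<\kappa+\epsilon k/4+1/2\le\kappa+d,$$
which is impossible. Thus $\zeta>k$, and $K=L\cap S$ has fewer than $d$ elements.

If $d=1$, the step starts from a support of size $k$ disjoint from $L$. Lemma III.3 and (5) then contradict $\Delta<0.7$. So $2\le d\le\epsilon k$.

The set $N=L\setminus S$ is nonempty. Scale so that $\|x_N\|=1$, and put $g=\|Mx_N\|^2\in[0.38,1.62]$. By (5),
$$1/E(S)\le1/g+0.7.\tag{13}$$
We now count the $k+d$ enlargements that led to $S$. For one that starts from $V$, put $E=E(V)$ and $F=K\setminus V$. Then
$$0.38\|x_F\|^2\le E,\qquad E\le\langle R_Vy,Mx_N\rangle+\lambda\|x_F\|_1.\tag{14}$$

*Enlargements with $E\ge1.05g$.* Here $\langle R_Vy,Mx_N\rangle\le\sqrt{Eg}\le0.98E$, so $\lambda\|x_F\|_1\ge E/50$. Lemma II.3, with $v=x_K$ and $\gamma=1/2500$, bounds their number by $10^4\epsilon k/0.38<0.03k$.

*Enlargements with $E<1.05g$.* Here (14) gives $\|x_F\|_1\le3\sqrt{\epsilon k}$, and (2) gives $\langle R_Vy,Mx_N\rangle\le\lambda\sqrt k$. Thus $E\le1.003\,\lambda\sqrt k$, and each such enlargement raises $1/E$ by at least $1/(1.003^2k)$. By (13), these increases all take place in the interval $[1/(1.05g),\,1/g+0.7]$, whose length is less than $0.83$. There are fewer than $0.84k$ of them.

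Altogether $k+d<0.87k$, a contradiction. ∎

## VI. Conclusion

The condition $1/\alpha-1/\beta\le2$ is the exact restricted eigenvalue requirement, uniform in $k$, for support recovery by OLSR and IOLSR. In RIP terms it raises the guarantee from $0.445$ to the optimal value $(\sqrt5-1)/2$, with no change to the algorithms.

Two questions remain. We do not know the best constant in Theorem V.2. We also do not know whether IOLSR without the margin of Theorem III.2 always terminates in polynomially many steps under (1).

## Appendix: Proofs

### A. Proof of Lemma II.1

If $R_Tm_l\neq0$, adding $m_l$ enlarges the span by this direction, so its gain is $\langle m_l,R_Ty\rangle^2/\|R_Tm_l\|^2$. If $R_Tm_l=0$, the correlation vanishes. This proves the first part of (2).

For $l\in S$,
$$P_Sy-P_{S\setminus\{l\}}y=R_{S\setminus\{l\}}M\hat x_S=\hat x_S(l)\,R_{S\setminus\{l\}}m_l.$$
The cost of $l$ is the squared norm of this vector, which is at most $\hat x_S(l)^2$. This proves the second part.

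Finally, (3) follows from $E(T)=\sum_{l\in L\setminus T}x(l)\langle m_l,R_Ty\rangle$. ∎

### B. Proof of Lemma II.2

The matrix $(Q-\alpha I)(\beta I-Q)$ is positive semidefinite. Put $\eta=b/a$, so that $Q(1,-\eta)^{\mathsf T}=(s,0)^{\mathsf T}$. Evaluating the quadratic form of the product at $(1,-\eta)$ gives
$$(\alpha+\beta)s-s^2\ge\alpha\beta(1+\eta^2).$$
Let $t=2\alpha\beta/(\alpha+\beta)$, and add $(s-t)^2\ge0$ to the left side. Since $\alpha+\beta-2t=(\alpha+\beta)\omega^2$ and $t^2=\alpha\beta(1-\omega^2)$, we obtain
$$(\alpha+\beta)\omega^2s\ge\alpha\beta(\omega^2+\eta^2).$$
This is the first claim, because $(\alpha+\beta)\omega/(\alpha\beta)=2q$.

For the second claim, multiply the product by the commuting positive definite matrix $Q^{-1}$. This gives $\alpha\beta Q^{-1}\preceq(\alpha+\beta)I-Q$. The first diagonal entry of $Q^{-1}$ is $1/s$, so
$$\frac1s-\frac1g\le\frac1\alpha+\frac1\beta-\frac g{\alpha\beta}-\frac1g\le\frac1\alpha+\frac1\beta-\frac2{\sqrt{\alpha\beta}}=\Delta.\qquad∎$$

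### C. Proof of Lemma II.3

Order the nonzero entries of $v$ by increasing magnitude. Starting at the origin, assign to them consecutive intervals of lengths $v(l)^2$. Let $f$ equal $1/|v(l)|$ on the interval of $l$, and zero beyond these intervals. Then $f$ is nonincreasing and $\int_0^\infty f^2=\|v\|_0$.

The average $\bar f(u)=u^{-1}\int_0^uf$ is also nonincreasing. Hardy's inequality [16] states that $\int_0^\infty\bar f^2\le4\int_0^\infty f^2$.

Put $u_t=E_t/\alpha$, and take $t$ and $F$ as in the lemma. The number $\|v_F\|_1$ is the integral of $f$ over a set of measure $\|v_F\|^2\le u_t$, so $\|v_F\|_1\le u_t\bar f(u_t)$. Hence $u_t-u_{t+1}\ge\alpha\gamma/\bar f(u_t)^2$, and
$$\int_{u_{t+1}}^{u_t}\bar f^2\ge\alpha\gamma.$$
These intervals have disjoint interiors, so there are at most $4\|v\|_0/(\alpha\gamma)$ of them. ∎

### D. Proof of Lemma II.4

Let $H=M^{\mathsf T}M-I$, which has zero diagonal. Let $v$ be a unit vector with $s$ nonzero entries, where $2k\le s\le r$, and let $F$ be a uniformly random subset of its support of size $2k$. Then
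$$\frac{2k(2k-1)}{s(s-1)}\,|v^{\mathsf T}Hv|=|\mathbb E\,v_F^{\mathsf T}Hv_F|\le\delta_{2k}\,\mathbb E\|v_F\|^2=\frac{2k}s\,\delta_{2k}.$$
Thus $|v^{\mathsf T}Hv|\le\delta_{2k}(r-1)/(2k-1)$. For vectors with fewer than $2k$ nonzero entries, the same bound is immediate. ∎
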